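\documentclass[letterpaper,11pt]{amsart}

\usepackage{amssymb,mathrsfs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\hOmega}{\widehat{\Omega}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\Norm}[2]{\lVert #1 \rVert_{#2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

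\begin{document}

\title[LRNRs of Waves by Merging Neurons]{Low Rank Neural Representations of Waves\\ by Merging Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Cho, Lee, Park, Rim and
Welper. It states that a solution of the $d$-dimensional wave equation with
Barron initial data is approximated at the rate $M^{-1/2-1/(2d)}$, uniformly in
time, by low rank neural representations of width $M$ with $d+3$ coefficients.
The original proof imports this rate from sampling theorems for neural networks.
We obtain it by starting from a wide network and repeatedly merging two nearby
neurons. The error analysis consists of the pigeonhole principle and the
expansion of a square.
\end{abstract}

\maketitle

\section{Introduction}

A traveling front is expensive to describe in a fixed basis, but a single neuron
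can follow it by changing its bias. Low rank neural representations (LRNRs)
\cite{CLRP,RW} are built on this observation. They are families of networks, of
any width, whose parameters are controlled by a small number of coefficients.

This note concerns the main approximation theorem of Cho, Lee, Park, Rim and
Welper \cite[Thm.~3.2]{CLPRW}, restated as Thm.~\ref{thm:wave} below. For the
wave equation in $d$ dimensions with Barron data, it provides LRNRs with $d+3$
coefficients whose error in the energy norm is $O(M^{-1/2-1/(2d)})$ at width $M$.
We prove it in full without quoting any approximation theorem.

\vskip8pt
\textbf{The source of the rate.}
The argument in \cite{CLPRW} writes the exact solution as an integral of planar
waves and approximates the two initial conditions separately. It then propagates
the error by an energy estimate and a Poincar\'e inequality. The exponent enters
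in the approximation step, which is cited from \cite{Pisier,Makovoz,SXsharp}.
Some argument for this step is unavoidable, since the theorem contains it at
$t=0$.

Maurey's sampling argument \cite{Pisier} alone gives the exponent $1/2$. To gain
the extra $1/(2d)$, Makovoz \cite{Makovoz} partitions the neurons into small
cells, allots a number of samples to each cell, and samples within the cells; see
also \cite{KB}. Siegel and Xu \cite{SXsharp} interpolate on a mesh of parameters
and sample the remainder. The orthogonal greedy algorithm attains the rate
deterministically, but its analyses in \cite{SXgreedy,LS} take as input a sharp
entropy bound for the convex hull of the neurons.

\vskip8pt
\textbf{Merging neurons.}
We replace these constructions by a single operation. Take two nearby neurons
with small weights, give both weights to one of them, and delete the other. The
two choices of survivor change the network in opposite directions. For one of
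them the cross term with the current error is therefore nonpositive, and summing
the squared changes gives the rate (Lem.~\ref{lem:merge}). No sampling, division
of the width among cells, or entropy bound for a convex hull is needed.

We apply this operation to the displacement and the velocity together, using
neurons that already solve the wave equation. As a result we need neither a
formula for the exact solution nor optimal representing measures. From
\cite{CLPRW} we keep the traveling neurons, their arrangement as a LRNR, and the
use of the classical energy inequality. That inequality is proved in
App.~\ref{sec:energy}, in a form that includes the $L^2$ norm.

\vskip8pt
\textbf{Other related works.}
The bound in Lem.~\ref{lem:merge} is essentially that of \cite{Makovoz}; our
contribution is its proof. The closest arguments we know are those of
Matou\v{s}ek \cite{Matousek} and Siegel \cite{Siegel}, who thin a discrete
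measure by moving mass among nearby atoms. They seek uniform estimates, and use
discrepancy theory to remove a fixed fraction of the atoms in each round. In a
Hilbert norm, we show that one atom can be removed at a time with the greedy sign
choice familiar from vector balancing \cite[Sec.~2.4]{AS}. A randomized transfer
of weight between two neighbors underlies the local pivotal method of survey
sampling \cite{GLS}, and neurons are also merged in learning and compression
algorithms \cite{CKM,MB}. The two-dimensional wave construction is revisited in
\cite{DRY}, which refers to \cite{CLPRW} for the rate.

\section{Low Rank Neural Representation}

We recall two definitions from \cite{CLPRW}. The activation is the ReLU
$\sigma(y)=\max(y,0)$, and $\sigma'$ is the unit step function.

\begin{defi}[LRNR]
A LRNR of depth $L$ and rank $\br=(r^1_1,r^1_2;\dots;r^L_1,r^L_2)$ is a family of
feedforward networks $h(\cdot\,;\bs)$ of the following form. The weight matrix of
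layer $l$ is a linear combination of $r^l_1$ fixed matrices, each of rank one or
sparse. The bias of layer $l$ is a linear combination of $r^l_2$ fixed vectors.
The vector $\bs$ lists the $\Norm{\br}{1}$ coefficients of these combinations. We
write $\cH_{\br,M}$ for the LRNRs of rank $\br$ whose widest layer has $M$
neurons.
\end{defi}

\begin{defi}[LRNR coefficient count]\label{def:count}
For a set $\cM$ in a normed space of functions, $\mathscr{C}(\cM;\alpha)$ is the
least value of $\Norm{\br}{1}$ for which
\[
  \sup_M\, M^{\alpha}\inf_{h\in\cH_{\br,M}}\,\sup_{u\in\cM}\,\inf_{\bs}
  \Norm{u-h(\cdot\,;\bs)}{}<\infty .
\]
\end{defi}

\section{Approximation results for the wave equation}

\subsection{The $d$-dimensional wave equation}

Fix $c,T>0$ and a bounded domain $\Omega\subset\RR^d$. Let
$\hOmega=\Omega+B(cT)$, where $B(r)$ is the open Euclidean ball of radius $r$
about the origin, and choose $R\ge1$ with $\hOmega\subset B(R)$. We write
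$|\cdot|$ for the Euclidean norm. Constants hidden by $\lesssim$ depend only on
$d,c,T$ and $R$. The problem is
\begin{equation}\label{eq:wave}
  \partial_{tt}u=c^2\Delta u\ \text{ in }\hOmega\times(0,T),
  \qquad u(\cdot,0)=u_0,\qquad \partial_tu(\cdot,0)=v_0,
\end{equation}
with data $(u_0,v_0)$ in the Hilbert space
\[
  \cX:=H^1(\hOmega)\times L^2(\hOmega).
\]
A solution means a distributional solution in
$C([0,T];H^1_{\rm loc}(\hOmega))\cap C^1([0,T];L^2_{\rm loc}(\hOmega))$. Every
solution $z$ obeys the local energy inequality
\begin{equation}\label{eq:energy}
  \Norm{z(\cdot,t)}{H^1(\Omega)}+\Norm{\partial_tz(\cdot,t)}{L^2(\Omega)}
  \lesssim\Norm{(z(\cdot,0),\partial_tz(\cdot,0))}{\cX},
  \qquad t\in[0,T];
\end{equation}
see App.~\ref{sec:energy}. In particular, the data determine $u$ on
$\Omega\times[0,T]$.

Put $\sigma^1=\sigma$ and $\sigma^0=\sigma'$. The Barron norms \cite{EMW,CLPRW}
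are
\begin{equation}\label{eq:barron}
  \Norm{f}{\cB_k}:=\inf_\rho\int|a|\,(\Norm{\bw}{1}+|b|)\,\dee\rho(a,\bw,b),
  \qquad k=0,1,
\end{equation}
where $\rho$ runs over the probability measures such that
$f(\bx)=\int a\,\sigma^k(\bw\cdot\bx+b)\,\dee\rho$ for almost every
$\bx\in\hOmega$. For $k=0$ we take $|\bw|=1$, as in \cite[App.~A]{CLPRW}. Some
normalization is necessary here: shrinking $(\bw,b)$ does not change a step
function, so the unrestricted infimum would be zero. The other customary choice,
$\inf_\rho\int|a|\,\dee\rho$, gives an equivalent norm, because each step
function agrees on $\hOmega$ with one that has $|\bw|=1$ and $|b|\le R$.

\subsection{Motivation}

Consider a convex combination of $m$ neurons. More than half of its weights are
at most $2/m$. Up to scaling, neurons form a $d$-parameter family, so two of
these light neurons have parameters within $O(m^{-1/d})$ of each other. Their
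gradients differ appreciably only on a thin slab, which makes their squared $H^1$
distance $O(m^{-1/d})$. Merging them changes the network by $O(m^{-2-1/d})$ in
squared norm. If the squared changes add, the total cost of reaching width $M$ is
of order
\[
  \sum_{m>M}m^{-2-1/d}\le M^{-1-1/d},
\]
which is the square of the desired rate. The next lemma shows that the right
choice of survivor achieves this.

\subsection{Merging neurons}

\begin{lem}\label{lem:merge}
Let $\cD$ be a subset of a real Hilbert space, and let $A>0$. Suppose that
\begin{equation}\label{eq:pair}
  \text{among any $k\ge2$ elements of $\cD$, some two satisfy }
  \Norm{g-\tilde g}{}^2\le Ak^{-1/d}.
\end{equation}
Then for every $f$ in the closed convex hull of $\cD$ and every $M\ge1$, there is
a convex combination $f_M$ of $M$ elements of $\cD$ with
$\Norm{f_M-f}{}^2\le 9AM^{-1-1/d}$.
\end{lem}

\begin{proof}
We allow zero weights and repeated elements. Start from a convex combination
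$f_N$ with $N\ge M$ terms and $\Norm{f_N-f}{}^2\le AM^{-1-1/d}$.

Suppose $f_m$ has $m>M$ terms. More than $m/2$ of its weights are at most $2/m$.
By \eqref{eq:pair}, it has two terms $ag$ and $\tilde a\tilde g$ with
\[
  a,\tilde a\le 2/m,\qquad \Norm{g-\tilde g}{}^2\le A(2/m)^{1/d}.
\]
Replacing their sum by $(a+\tilde a)g$ changes $f_m$ by $\tilde a(g-\tilde g)$.
Replacing it by $(a+\tilde a)\tilde g$ changes $f_m$ by $-a(g-\tilde g)$. One of
these two changes has nonpositive inner product with $f_m-f$. Make that change,
and call the resulting convex combination $f_{m-1}$. Expanding the square gives
\[
  \Norm{f_{m-1}-f}{}^2\le\Norm{f_m-f}{}^2+A(2/m)^{2+1/d}.
\]
The last terms, for $M<m\le N$, sum to at most $8AM^{-1-1/d}$.
\end{proof}

\subsection{The LRNR coefficient count}

\begin{thm}[Wave equation in $d$ dimensions; {\cite[Thm.~3.2]{CLPRW}}]
\label{thm:wave}
Let $u$ solve \eqref{eq:wave} with $u_0\in\cB_1$ and $v_0\in\cB_0$.
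\begin{enumerate}[label=(\alph*)]
\item For every $M\ge1$ there are a LRNR $u_M\in\cH_{\br,M}$ of depth $2$ and
rank $\br=(d,2;1,0)$, and coefficients $\bs(t)$ affine in $t$, such that for all
$t\in[0,T]$
\begin{multline*}
  \Norm{u_M(\cdot\,;\bs(t))-u(\cdot,t)}{H^1(\Omega)}
  +\Norm{\partial_tu_M(\cdot\,;\bs(t))-\partial_tu(\cdot,t)}{L^2(\Omega)}\\
  \lesssim M^{-\frac12-\frac1{2d}}
  \left(\Norm{u_0}{\cB_1}+\Norm{v_0}{\cB_0}\right).
\end{multline*}
\item In the norm of $H^1(\Omega)$, the set
$\cM=\{u(\cdot,t)|_\Omega : t\in[0,T]\}$ satisfies
\[
  \mathscr{C}\Big(\cM;\frac12+\frac1{2d}\Big)\le d+3.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Consider the traveling neurons
\begin{equation}\label{eq:neuron}
  \psi(\bx,t)=\pm\sigma(\bw\cdot\bx+b\pm c|\bw|t),
  \qquad \Norm{\bw}{1}+|b|=1,
\end{equation}
with independent signs. Each is a constant or a planar wave of speed $c$, so each
solves the wave equation. With $\ell(\bx)=\bw\cdot\bx+b$, their initial data are
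\begin{equation}\label{eq:data}
  g=\pm\big(\sigma(\ell),\,\pm c|\bw|\sigma'(\ell)\big).
\end{equation}
These pairs form a bounded set $\cD\subset\cX$. Let $K$ be its closed convex
hull. We check the two hypotheses of Lem.~\ref{lem:merge} and then apply it.

\medskip
\emph{Step 1: $\cD$ satisfies \eqref{eq:pair} with $A\lesssim1$.}
Let $g,\tilde g\in\cD$ have the same signs in \eqref{eq:data}, and put
$\varepsilon=\Norm{\bw-\tilde\bw}{1}+|b-\tilde b|\le2$. On $B(R)$ we have
\[
  |\sigma(\ell)-\sigma(\tilde\ell)|\le|\ell-\tilde\ell|\le R\varepsilon.
\]
With $\bp=(\bw,c|\bw|)$, the gradient and velocity components of $g-\tilde g$
are, up to signs,
\[
  \bp\,\sigma'(\ell)-\tilde\bp\,\sigma'(\tilde\ell)
  =(\bp-\tilde\bp)\,\sigma'(\tilde\ell)
  +\bp\,\big(\sigma'(\ell)-\sigma'(\tilde\ell)\big).
\]
The first term is $O(\varepsilon)$. The second is zero if $\bw=0$. Otherwise it
is $O(|\bw|)$ and vanishes on $B(R)$ outside the slab
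$\{|\ell|\le R\varepsilon\}$, whose thickness is $2R\varepsilon/|\bw|$. Hence
\begin{equation}\label{eq:slab}
  \Norm{g-\tilde g}{\cX}^2\lesssim\varepsilon^2+|\bw|\,\varepsilon
  \lesssim\varepsilon .
\end{equation}

Since $b=\pm(1-\Norm{\bw}{1})$, an element of $\cD$ is specified by three signs
and a point $\bw\in[-1,1]^d$. Given $k>8$ elements, let $j$ be the largest
integer with $8j^d<k$, and cut $[-1,1]^d$ into $j^d$ equal cubes. Two of the
elements share a cube and all three signs. For these two,
\[
  \varepsilon\le2\Norm{\bw-\tilde\bw}{1}\le 4d/j\lesssim k^{-1/d},
\]
so \eqref{eq:slab} gives \eqref{eq:pair}. For $2\le k\le8$ it suffices that $\cD$
is bounded.

\medskip
\emph{Step 2: $(u_0,v_0)\in\Lambda K$, where
$\Lambda:=\Norm{u_0}{\cB_1}+c^{-1}\Norm{v_0}{\cB_0}$.}
The pair \eqref{eq:data} is positively homogeneous of degree one in $(\bw,b)$.
Averaging two choices of signs therefore shows that, for arbitrary $(\bw,b)$,
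\[
  \pm(\sigma(\ell),0)\quad\text{and}\quad\pm(0,c|\bw|\sigma'(\ell))
  \quad\text{belong to}\quad(\Norm{\bw}{1}+|b|)\,K .
\]
Integrate $a(\sigma(\ell),0)$ against a measure representing $u_0$, and
$a(0,\sigma'(\ell))$ against one representing $v_0$, for which $|\bw|=1$. The
integrands are continuous with values in $\cX$ by \eqref{eq:slab}, and a weighted
average of elements of the bounded closed convex set $K$ lies in $K$. Thus
\[
  (u_0,0)\in I_1K,\qquad (0,v_0)\in c^{-1}I_0K,
\]
where $I_1$ and $I_0$ are the corresponding integrals in \eqref{eq:barron}. By
convexity, $(u_0,v_0)\in(I_1+c^{-1}I_0)K$. As $K$ is closed and bounded, we may
pass to the infimum over both measures.

\medskip
\emph{Step 3: The LRNR.}
Write $(u_0,v_0)=\Lambda f$ with $f\in K$, and let $f_M=\sum_{i=1}^Ma_ig_i$ be
given by Lem.~\ref{lem:merge}. Let $\psi_i$ be a neuron \eqref{eq:neuron} with
data $g_i$, and set
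\[
  u_M:=\Lambda\sum_{i=1}^Ma_i\psi_i .
\]
Then $u_M-u$ is a solution whose data $\Lambda(f_M-f)$ have norm
$\lesssim\Lambda M^{-1/2-1/(2d)}$ in $\cX$. So \eqref{eq:energy} gives the
estimate in (a).

Let $\bfW$ have rows $\bw_i^\top$. Let $\bb$, $\bv$ and $\ba$ have entries $b_i$,
$\pm c|\bw_i|$ and $\pm\Lambda a_i$, with the inner and outer signs of $\psi_i$,
respectively. Then
\[
  u_M(\bx,t)=\ba^\top\sigma(\bfW\bx+\bb+t\bv),
  \qquad \bfW=\sum_{j=1}^d(\bfW\be_j)\be_j^\top,
\]
where $\be_1,\dots,\be_d$ is the standard basis of $\RR^d$. The first layer uses
$d$ fixed matrices, each of rank one or zero, and the two fixed vectors $\bb$ and
$\bv$. The second uses one fixed row and no bias. This is a LRNR of width $M$ and
rank $(d,2;1,0)$, evaluated at $\bs(t)=(1,\dots,1;\,1,t;\,1)$, which completes
(a). Since (a) holds for every $M$ and $\Norm{\br}{1}=d+3$, part (b) follows from
Def.~\ref{def:count}.
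\end{proof}

\section{Conclusion}

The exponent $\frac12+\frac1{2d}$ comes from two elementary facts: a wide network
contains two light neurons that are close, and they can be merged so that the
squared errors at most add. Merging preserves the total weight, so the outer
weights satisfy $\Norm{\ba}{1}\le\Norm{u_0}{\cB_1}+c^{-1}\Norm{v_0}{\cB_0}$ at
every width. It also introduces no new neurons. The proof is therefore a pruning
procedure for any finite network of traveling neurons, which uses only inner
products at time zero and is accurate on all of $[0,T]$.

\appendix

\section{The local energy inequality}\label{sec:energy}

For completeness we prove \eqref{eq:energy} by the textbook argument; compare
\cite[Sec.~2.4.3]{Evans}. By continuity it suffices to consider a time $\tau<T$.
Put $\eta=c(T-\tau)/2$ and
\[
  \chi(\bx,t)=\min\Big\{1,\
  \eta^{-1}\sigma\big(cT-\eta-ct-\dist(\bx,\Omega)\big)\Big\}.
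\]
This Lipschitz function equals $1$ on $\Omega\times\{\tau\}$ and satisfies
$\partial_t\chi+c|\nabla\chi|\le0$ almost everywhere. For $t\ge0$ it is supported
in a fixed compact set $S\subset\hOmega$.

Suppose first that $z$ is $C^2$ near $S$. The density
$E=z^2+(\partial_tz)^2+c^2|\nabla z|^2$ satisfies
\[
  \partial_tE=2z\,\partial_tz+2c^2\Div(\partial_tz\,\nabla z),
  \qquad 2|z\,\partial_tz|\le E,
  \qquad 2c\,|\partial_tz|\,|\nabla z|\le E .
\]
Integration by parts yields
\[
  \frac{\dee}{\dee t}\int\chi E\,\dee\bx
  \le\int\big(\partial_t\chi+c|\nabla\chi|+\chi\big)E\,\dee\bx
  \le\int\chi E\,\dee\bx .
\]
Consequently
\[
  \int_\Omega E(\bx,\tau)\,\dee\bx\le e^{T}\int_SE(\bx,0)\,\dee\bx .
\]
For a general solution $z$, apply this to its mollifications in $\bx$. For small
radii these are $C^2$ solutions near $S$, and both integrals converge as the
radius tends to zero. This proves \eqref{eq:energy}.

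\end{document}
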